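# A Short Termination Proof for the Auction Shortest Path Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the validity of Bertsekas's auction algorithm for shortest paths. The hypotheses are the original ones: a finite directed graph with real arc lengths and positive cycles, an outgoing arc at every node but the destination, and a starting path and prices satisfying complementary slackness. The original proof represents prices by paths, decomposes these paths into cycles, and counts their lengths. All three steps are replaced by one observation: if the prices converge, then each sufficiently late update merely copies one node's distance from its limiting price to another node, and copying creates no new numbers. The same observation shows that the two-sided algorithm terminates for real data when the destination is reachable and every node but the origin also has an incoming arc. The original paper left this case open.

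**Key words.** shortest path, auction algorithm, finite termination, complementary slackness

**AMS subject classifications.** primary 90C35; secondary 05C85

## 1. Introduction

In this paper we give a simpler proof of the main result on the auction algorithm for shortest paths [Ber91a, Prop. 4]. The algorithm lengthens and shortens a path from the origin, raising the price of a node whenever it retreats from that node. Under the assumptions of § 2, the result says that the algorithm stops with a shortest path if the destination is reachable, and that otherwise the price of the origin tends to infinity.

The only real difficulty is to exclude an infinite sequence of ever smaller price increases. In [Ber91a], after the prices have been bounded, this is done in three steps. An induction expresses each price as the length of a path, possibly with repeated nodes, plus an initial price. The path is then decomposed into a simple path and cycles. Finally, positivity of the cycles is used to show that a bounded interval contains only finitely many such numbers.

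We keep the elementary complementary slackness argument and the price bound of [Ber91a], and dispense with all three steps. To see the idea, suppose that the prices converge, and picture each node holding a card that shows how far its price is from its limit. After some time, an update can do nothing but copy the number on one card onto another. Only finitely many numbers are then in circulation, so the cards cannot approach zero without reaching it. This argument makes no reference to paths, cycles, or the signs of the arc lengths.

For that reason it also applies to the two-sided algorithm of [Ber91a, § 4.1], in which prices move in both directions. Prices then involve sums and differences of arc lengths, which may form a dense set, so the counting argument is unavailable. Termination was proved in [Ber91a] for integer data, and the real case was stated as unresolved. We prove it in § 3; we know of no earlier resolution.

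Regarding earlier work, textbook accounts of the algorithm appear in [Ber91b, Chap. 4] and [Ber98, § 2.6]. The counting argument above is the only previous proof for real data known to us. Other termination results concern modified algorithms, which delete arcs [BPS95] or build a positive parameter $\varepsilon$ into the price increases [Ber22]. Essentially the same iteration is known in heuristic search as SLA\*; see [BuB09], where all data are assumed to be multiples of a fixed positive number.

The copying idea itself is not new. Kalinin and Shkolnikov [KaS22, § 2.2, Lemma 9] prove finite stabilization of a dynamics on tropical series by showing that late steps copy "deficits" measured from the limit. Proposition 2 below is an abstract form of that mechanism, proved here from scratch. Limiting prices also appear in the termination proof of Walsh and Dieci [WaD17] for an auction method with $\varepsilon>0$. Our contribution is the resulting proof for the shortest path algorithm, and its extension to two-sided runs, whose prices are not monotone.

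The paper has two further sections. Section 2 contains the whole proof of the main result, followed by the running time bound. Section 3, which is not needed for § 2, treats the two-sided algorithm.

## 2. The algorithm and its analysis

Let $(\mathcal N,\mathcal A)$ be a finite directed graph with real arc lengths $a_{ij}$, origin $1$, and destination $t$. As in [Ber91a], we assume that *every cycle has positive length* and that every node other than $t$ has an outgoing arc. Let $D_i$ be the shortest distance from $1$ to $i$, with $D_i=\infty$ if $i$ is unreachable.

The state of the algorithm is a path $P$ starting at $1$, whose last node is called *terminal*, and a vector $p$ of node prices. Call an arc $(i,j)$ *tight* if $p_i=a_{ij}+p_j$. The pair $(P,p)$ satisfies *complementary slackness* (CS) if $P$ is simple, its arcs are tight, and

$$p_i\le a_{ij}+p_j\qquad\forall\,(i,j)\in\mathcal A. \tag{1}$$

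The algorithm may start from any pair satisfying CS, and we write $p^0$ for the initial prices. We take $t$ to be off the initial path, since otherwise that path already contains the answer, by Proposition 1 below.

**Iteration.** At the terminal node $i$ of $P$, choose an arc $(i,j)$ that minimizes $a_{ij}+p_j$, breaking ties arbitrarily.

- *Contraction.* If $p_i<a_{ij}+p_j$, set $p_i:=a_{ij}+p_j$, and remove $i$ from $P$ unless $i=1$.
- *Extension.* Otherwise append $j$ to $P$, and stop if $j=t$.

Prices never decrease, and $p_t$ never changes. We first reprove the standard invariant [Ber91a, Props. 1 and 2].

**Proposition 1.** *Every iteration preserves CS. Under CS we have $p_1-p_i\le D_i$ for all $i$. If $i$ lies on $P$, then the part of $P$ from $1$ to $i$ is a shortest path, and*

$$p_i=p_1-D_i. \tag{2}$$

*Proof.* Summing (1) shows that a path from $k$ to $i$ has length at least $p_k-p_i$, with equality if its arcs are tight. This gives the assertions about distances. It also shows that tight arcs cannot form a cycle, since its length would be zero.

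An extension appends a tight arc, so $P$ remains simple and CS holds. After a contraction at $i$, condition (1) holds for the arcs leaving $i$ by the choice of $j$, and for the other arcs because $p_i$ has increased. No arc of the new path is incident to $i$, so its arcs are still tight. □

### 2.1. Termination

The next proposition is the card argument of the introduction.

**Proposition 2.** *Let $x^0,x^1,\ldots$ be a convergent sequence in $\mathbb R^n$, and let $C$ be a finite set of real numbers. Suppose that each step either leaves the vector unchanged or executes one assignment $x_u:=x_v+c$ with $c\in C$. Then the sequence is eventually constant.*

*Proof.* Let $e^k=x^k-\lim_m x^m$. Each of the finitely many possible assignments takes the form $e_u:=e_v+c'$ for a constant $c'$. If it is executed infinitely often, then $c'=0$, because $e^k\to0$. So from some step on, assignments only copy one coordinate of $e$ into another. Hence $e^k$ takes finitely many values and, as it tends to zero, is eventually zero. □

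We can now prove the main result.

**Proposition 3.** *If $t$ is reachable from $1$, the algorithm stops after finitely many iterations, and $P$ is then a shortest path from $1$ to $t$. If $t$ is unreachable, the algorithm runs forever and $p_1\to\infty$.*

*Proof.* Suppose that the algorithm runs forever and $p_1$ stays bounded. Equation (2) holds just before each increase of $p_i$, so a price that increases infinitely often is bounded. Being nondecreasing, all prices therefore converge, and by Proposition 2 they are eventually constant. From then on every iteration is an extension, which is impossible because $P$ is simple. Thus $p_1\to\infty$ in every infinite run.

If $t$ is reachable, then $p_1\le D_t+p_t^0$ by Proposition 1, so the algorithm stops, and its final path is shortest by the same proposition. If $t$ is unreachable, the algorithm cannot stop, so $p_1\to\infty$. □

Note that positivity of the cycle lengths has been used only once, to keep $P$ simple.

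### 2.2. Running time

For completeness we include the bound for integer data [Ber91a, Prop. 5], by essentially the original count. Suppose that $t$ is reachable, and let $\Delta=D_t+p_t^0-p_1^0\ge0$. Let $I$ be the number of nodes $i$ with $D_i+p_i^0\le D_t+p_t^0$, and let $G$ be their largest out-degree.

**Proposition 4.** *If $t$ is reachable and the arc lengths and initial prices are integers, the algorithm performs at most $I(2\Delta+3)$ iterations and runs in time $O(IG(\Delta+1))$.*

*Proof.* A node $i$ on $P$ satisfies $D_i+p_i^0\le D_i+p_i=p_1\le D_t+p_t^0$, so it is one of the $I$ nodes. By (2), different increases of $p_i$ start at different values of $p_1$, and $p_1$ is an integer in $[p_1^0,p_1^0+\Delta]$. Hence there are at most $I(\Delta+1)$ contractions. Since $P$ never has more than $I$ nodes, extensions outnumber contractions by at most $I$. Each iteration takes time $O(G)$. □

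The bound in [Ber91a] has $\Delta$ in place of $\Delta+1$. The two have the same order when $\Delta\ge1$, and the added unit covers the case $\Delta=0$.

## 3. The two-sided algorithm with real data

In addition to the assumptions of § 2, suppose, as in [Ber91a, § 4.1], that every node other than $1$ has an incoming arc. The two-sided algorithm keeps a second simple path $R$, which ends at $t$ and consists of tight arcs for the same price vector $p$. We call the iteration of § 2 *forward*. Reversing all arcs, negating the prices, and exchanging $1$ and $t$ turns it into the following one.

**Reverse iteration.** At the first node $j$ of $R$, choose an arc $(i,j)$ that maximizes $p_i-a_{ij}$.

- *Contraction.* If $p_j>p_i-a_{ij}$, set $p_j:=p_i-a_{ij}$, and remove $j$ from $R$ unless $j=t$.
- *Extension.* Otherwise put $i$ at the front of $R$.

**Two-sided algorithm.** Start with $(P,p)$ satisfying CS and with $R$ as above, disjoint from $P$. Alternate the following steps, stopping as soon as $P$ and $R$ share a node.

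- *Step 1.* Perform forward iterations, continuing at least until $p_1$ has increased.
- *Step 2.* Perform reverse iterations, continuing at least until $p_t$ has decreased.

An intermediate price may now rise and fall, so we do not know in advance that it converges. The remedy is to split it into two variables that do.

**Proposition 5.** *Under the assumptions of this section, if $t$ is reachable from $1$, then the two-sided algorithm stops after finitely many iterations, for arbitrary real data. Following $P$ to the common node and then $R$ gives a shortest path from $1$ to $t$.*

*Proof.* While the two paths are disjoint, an iteration on one changes no price on the other. By Proposition 1 and its reversed form, (1) is preserved and both paths remain simple with tight arcs. If they meet, the combined path has length $p_1-p_t$, and is therefore shortest.

Suppose that they never meet. No single step lasts forever: by Proposition 3 and its reversed form, forward iterations alone would bring $P$ to $t$, and reverse iterations alone would bring $R$ to $1$. Hence $p_1$ increases infinitely often. Since $1\notin R$ and $t\notin P$, the price $p_1$ never decreases and $p_t$ never increases. As $p_1-p_t\le D_t$, both converge. Let $H_i$ be the shortest distance from $i$ to $t$. Equation (2) and its reversed form give

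$$\begin{aligned}p_i&=p_1-D_i&&\text{just before each increase of }p_i,\\ p_i&=p_t+H_i&&\text{just before each decrease of }p_i.\end{aligned} \tag{3}$$

For this fixed infinite run, give each node $i$ two variables $x_i^+$ and $x_i^-$, both initially $p_i^0$. Whenever $p_i$ receives a new value, write that value into $x_i^-$ if the *next* change of $p_i$ is a decrease, and into $x_i^+$ otherwise. The current price of a node is always held in one of its two variables. Each price change is thus an assignment $x_u:=x_v+c$ among these variables, where $c$ is plus or minus an arc length.

All the variables converge. This is clear for one that is written finitely often. If $x_i^+$ is written infinitely often, then the next change after each write is an increase of $p_i$. By (3), the value written equals $p_1-D_i$ at the time of that increase, so $x_i^+\to\lim p_1-D_i$. In the same way, if $x_i^-$ is written infinitely often, then $x_i^-\to\lim p_t+H_i$.

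By Proposition 2, all the variables are eventually constant. But $x_1^+=p_1$ throughout, and $p_1$ increases infinitely often, a contradiction. □

## References

[Ber91a] D. P. Bertsekas, *An auction algorithm for shortest paths*, SIAM J. Optim., 1 (1991), pp. 425–447.

[Ber91b] D. P. Bertsekas, *Linear Network Optimization: Algorithms and Codes*, MIT Press, Cambridge, MA, 1991.

[Ber98] D. P. Bertsekas, *Network Optimization: Continuous and Discrete Models*, Athena Scientific, Belmont, MA, 1998.

[Ber22] D. P. Bertsekas, *New auction algorithms for path planning, network transport, and reinforcement learning*, arXiv:2207.09588, 2022.

[BPS95] D. P. Bertsekas, S. Pallottino, and M. G. Scutellà, *Polynomial auction algorithms for shortest paths*, Comput. Optim. Appl., 4 (1995), pp. 99–125.

[BuB09] V. K. Bulitko and V. Bulitko, *On backtracking in real-time heuristic search*, arXiv:0912.3228, 2009.

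[KaS22] N. Kalinin and M. Shkolnikov, *Shrinking dynamic on multidimensional tropical series*, arXiv:2201.07982, first posted 2022.

[WaD17] J. D. Walsh III and L. Dieci, *General auction method for real-valued optimal transport*, arXiv:1705.06379, 2017.
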